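# Characterizing the Cross Terms of Epistemic Uncertainty in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of epistemic uncertainty in diffusion models often add up contributions from different noise levels and ignore their covariances. Yet all noise levels are learned from the same data, so their errors are dependent even when no weights are shared. We determine exactly which dependence is possible. Split the log-SNR axis into bands, and measure each band's retraining error in units of its Fisher–Laplace standard deviation. Over all data distributions and well-specified denoisers, the resulting covariance matrices are, up to closure, those $R\succeq0$ for which $\mathbf I-R$ is the covariance of linear readings of an Ornstein–Uhlenbeck process at the band endpoints. In particular, bands at log-SNR distance $D$ have normalized cross-covariance at most $1/(1+e^{D/2})$, which is optimal. For exact denoisers of a parametric family and loss weights of logarithmic slope at most $L<1/2$, we also show that curvature determines the retraining covariance up to the sharp factor $1-4L^2$.

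## 1 Introduction

A diffusion model generates a sample by calling a learned denoiser at many noise levels (Ho et al., 2020). Each call carries an error, because the training set is finite. The epistemic uncertainty of the sample is the variance of the accumulated error, and it contains a cross term for every pair of noise levels.

Several methods estimate this variance by pushing a Laplace posterior through the sampler (Kou et al., 2024; Gupta et al., 2026). The FLARE recursion of Gupta et al. discards the cross terms under a local decoupling approximation. Saavedra-Ruiz et al. (2026) show that discarding them makes the estimate vanish as the sampler is refined, and they restore them. That discussion concerns dependence created by *shared weights*.

Dependence is also created by *shared data*. Suppose each band of noise levels has its own expert network, as in Balaji et al. (2022). The curvature of the loss is then block diagonal, and the Laplace posterior makes the experts exactly independent. But when the training set is redrawn, the experts move together. No way of propagating the Laplace posterior can reveal this.

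In this work, we ask which cross terms shared data can create, and we give a complete answer for well-specified models in the large-sample limit. The Laplace covariance equals the retraining covariance plus an Ornstein–Uhlenbeck (OU) covariance. Conversely, every splitting of this form is approached by some data distribution.

**Contributions.**

- **Characterization.** For any collection of bands, we describe the attainable covariances by an explicit semidefinite condition (Theorem 1). No assumption is made on the data distribution or its dimension.
- **Sharp decoupling.** We deduce the optimal bound on each cross term and the optimal rate at which distant cross terms can be dropped (Corollaries 1–3).
- **Calibration.** For exact denoisers of a parametric family, we find the best constant relating curvature to retraining covariance under a nonconstant loss weight (Theorem 2).

### 1.1 Preliminaries on Diffusion Models

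Let $x\sim\mu$, where $\mu$ is any probability measure on $\mathbb R^d$. We index the forward process $\sqrt{\bar\alpha}\,x+\sqrt{1-\bar\alpha}\,\varepsilon$ by its log signal-to-noise ratio (log-SNR) $u=\log\frac{\bar\alpha}{1-\bar\alpha}\in\mathbb R$, and rescale it to
$$z_u=e^{u/2}x+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\mathbf I).$$
The optimal denoiser is $\varepsilon_\star(z,u)=\mathbb E[\varepsilon\mid z_u=z]$, with residual $r_u=\varepsilon-\varepsilon_\star(z_u,u)$. A network $\varepsilon_\theta$, $\theta\in\mathbb R^p$, is trained on $n$ independent data points with the loss
$$\mathcal L_\theta(x)=\frac12\int w(u)\,\mathbb E\big[\|\varepsilon_\theta(z_u,u)-\varepsilon\|^2\,\big|\,x\big]\,du .$$
The weight $w\ge0$ is bounded and integrable. It combines the time prior with the loss weighting (Kingma and Gao, 2023). The *likelihood weighting* is $w=1$ on the training range.

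### 1.2 Formalizing the Problem

**Assumption 1.** The model is well specified: $\varepsilon_{\theta_\star}=\varepsilon_\star$ for some $\theta_\star$. With $J_u=\nabla_\theta\varepsilon_\theta(z_u,u)|_{\theta_\star}$, the Gauss–Newton matrix $H=\int w\,\mathbb E[J_u^\top J_u]\,du$ is finite and invertible.

The negative gradient of the loss at $\theta_\star$ is $g(x)=\int w\,\mathbb E[J_u^\top r_u\mid x]\,du$. We compare the matrices
$$V=H^{-1}\,\mathbb E[gg^\top]\,H^{-1},\qquad \Lambda=H^{-1}\Big(\int w^2\,\mathbb E[J_u^\top J_u]\,du\Big)H^{-1}.$$

We call $V$ the *retraining covariance*. It is the limiting covariance of $\sqrt n(\hat\theta-\theta_\star)$ over training sets. For networks linear in $\theta$ this follows from the central limit theorem, and for others it holds under the usual regularity conditions (van der Vaart, 1998, Chapter 5). Our results concern $V$ itself and need only Assumption 1.

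We call $\Lambda$ the *curvature covariance*. Under the likelihood weighting $\Lambda=H^{-1}$, so $\Lambda/n$ is the undamped Fisher–Laplace covariance of the summed loss. For other weights, the factor $w^2$ removes the dependence on the arbitrary scale of the loss.

## 2 Related Work

Laplace methods for diffusion models (Kou et al., 2024; Gupta et al., 2026; Saavedra-Ruiz et al., 2026) take the parameter posterior as given. Wang et al. (2026) study variation across training sets, using random matrix theory for linear denoisers.

The closest work is statistical. Chewi et al. (2025) prove that likelihood-weighted denoising is asymptotically efficient when the model consists of the exact denoisers of a parametric family. In our notation their setting has $V=\Lambda$, and Theorem 2 extends this relation to nonconstant weights. Kumar et al. (2025) use a martingale decomposition across noise levels to bound the total score error under smoothness assumptions. Ding et al. (2026) relate the covariance of per-trajectory gradients to the Hessian, and view the per-sample loss as an average over trajectories. The inequality $V\preceq\Lambda$ follows quickly from these ideas, and we do not count it as a contribution. We are not aware of an earlier description of the covariances between noise levels.

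Our proofs use three known ingredients. The first is the dissipation identity for posterior means along the heat flow, which Klartag and Putterman (2023) give for log-concave measures. The second is Mehler's formula, used as in the proof of Gebelein's (1941) inequality. The third is the abrupt decoding threshold of orthogonal codewords in Gaussian noise (Merhav et al., 2010; Niles-Weed and Zadik, 2020).

## 3 Method

We split the training error by noise level and compare the pieces with a fixed Gaussian process.

### 3.1 Splitting the Error into Bands

Fix bounded bands $I_i=(u_i^-,u_i^+)$ with $u_1^-<u_1^+\le u_2^-<\dots<u_k^+$. Neighboring bands may touch.

> **Band error and band curvature.**
> $$\Delta_i=H^{-1}\!\int_{I_i} w\,\mathbb E[J_u^\top r_u\mid x]\,du,\qquad \Lambda_i=H^{-1}\Big(\int_{I_i} w^2\,\mathbb E[J_u^\top J_u]\,du\Big)H^{-1}.$$

If the bands cover the training range, then $V=\sum_{i,j}\mathbb E[\Delta_i\Delta_j^\top]$, whereas $\Lambda=\sum_i\Lambda_i$ has no cross terms.

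Choose vectors $c_i\in\mathbb R^p$ with $c_i^\top\Lambda_ic_i=1$, and define the *normalized covariance*
$$R_{ij}=\mathbb E\big[(c_i^\top\Delta_i)(c_j^\top\Delta_j)\big].$$
Let $\mathcal A$ be the closure of the set of all such $k\times k$ matrices. Here the bands are fixed, while the dimension, data distribution, weight, network and vectors $c_i$ vary subject to Assumption 1.

### 3.2 The Ornstein–Uhlenbeck Cone

Let $U_u\in\mathbb R^{2k}$ be the centered Gaussian process with $\mathbb E[U_uU_{u'}^\top]=e^{-|u-u'|/2}\mathbf I$. Let $\mathcal O$ be the set of covariance matrices of the $k$ variables $\langle q_i^-,U_{u_i^-}\rangle+\langle q_i^+,U_{u_i^+}\rangle$, as the vectors $q_i^\pm\in\mathbb R^{2k}$ vary.

> **The cone $\mathcal O$** consists of the matrices
> $$S_{ij}=\sum_{\sigma,\sigma'\in\{-,+\}}e^{-|u_i^\sigma-u_j^{\sigma'}|/2}\,\langle q_i^\sigma,q_j^{\sigma'}\rangle.\tag{1}$$

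Formula (1) is linear in the Gram matrix of the vectors $q_i^\pm$. Hence $\mathcal O$ is a convex cone, and membership is a semidefinite feasibility problem of size $2k$. Taking $q_i^+=0$ and orthogonal $q_i^-$ shows that $\mathcal O$ contains all nonnegative diagonal matrices. It is closed, because $S_{ii}\ge(1-e^{-|I_i|/2})(\|q_i^-\|^2+\|q_i^+\|^2)$.

### 3.3 Relation to FLARE

Fix the sampler noise $\eta$, and let $\Phi=\nabla_\theta x_0(\theta,\eta)|_{\theta_\star}$ be the Jacobian of the generated sample. To first order, the epistemic covariance that FLARE targets is $\Phi\Sigma_\theta\Phi^\top$, where $\Sigma_\theta$ is the parameter covariance. Curvature suggests $\Sigma_\theta=\Lambda/n$, and retraining gives $\Sigma_\theta=V/n$.

With one expert per band, $\Phi\Delta_i$ represents the part of the sample's error caused by the reverse steps in band $i$. The matrices $\Phi\,\mathbb E[\Delta_i\Delta_j^\top]\,\Phi^\top/n$ with $i\ne j$ are then the cross terms between steps in different bands. Our results also hold with shared weights. In that case $\Phi\Delta_i$ represents the error caused by the *training signal* from band $i$.

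## 4 Theory

This section states the results. Their proofs are in the appendix.

### 4.1 The Attainable Cross Terms

> **Theorem 1.** For every collection of bands,
> $$\mathcal A=\{R\succeq0:\ \mathbf I-R\in\mathcal O\}.$$
> Every matrix in this set is approached by finite mixtures of (degenerate) Gaussians, with the likelihood weighting and a one-parameter expert on each band.

Thus the worst case of any linear combination of variances and cross terms is the value of a semidefinite program.

The inclusion $\subseteq$ comes from the law of total covariance. Each band error is the conditional mean, given the data point, of a martingale increment. These increments are orthogonal, and the randomness that remains given the data point is an OU process. For the reverse inclusion, we build data that reveal chosen Gaussian coordinates abruptly at chosen noise levels.

For two bands the answer is explicit and does not depend on their widths.

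> **Corollary 1.** Let $k=2$ and $D=u_2^--u_1^+$. A symmetric matrix $R$ lies in $\mathcal A$ if and only if $R_{11},R_{22}\in[0,1]$ and
> $$|R_{12}|\le\min\Big\{\sqrt{R_{11}R_{22}},\ e^{-D/2}\sqrt{(1-R_{11})(1-R_{22})}\Big\}.$$
> In particular,
> $$\max_{R\in\mathcal A}|R_{12}|=\frac1{1+e^{D/2}}.\tag{2}$$

A cross term can therefore be nonzero only if curvature overestimates the variance of both bands. With more bands, the cross terms also constrain one another.

**Corollary 2.** Let $D_{ij}$ be the total length of the gaps between $I_i$ and $I_j$, not counting intermediate bands, with $D_{ii}=0$. Every $R\in\mathcal A$ satisfies
$$\big[e^{D_{ij}/2}R_{ij}\big]_{i,j}\preceq\mathbf I.$$
Conversely, $R\in\mathcal A$ whenever $R\succeq0$ and $\big[e^{|u_i^--u_j^-|/2}R_{ij}\big]_{i,j}\preceq\mathbf I$.

The two conditions coincide as the bands shrink to points.

### 4.2 Dropping Distant Cross Terms

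Let $V^{(m)}=\sum_{|i-j|\le m}\mathbb E[\Delta_i\Delta_j^\top]$.

**Corollary 3.** Suppose the bands cover the training range and have width at least $\ell$. Then $V\preceq\Lambda$, and for every $m\ge0$,
$$\pm\big(V-V^{(m)}\big)\preceq\frac{2e^{-m\ell/2}}{1-e^{-\ell/2}}\,\Lambda .$$
The factor cannot in general be reduced below $1/(1+e^{m\ell/2})$.

Conjugating by $\Phi$ gives the same bounds for the generated sample, at every seed. With bands of unit width, keeping cross terms up to distance $2\log(1/\delta)+O(1)$ gives error at most $\delta\Lambda$, and this distance is necessary in the worst case.

### 4.3 Consistent Denoisers

For $f\in L^2(\mu)$, write $f_u(z)=\mathbb E[f(x)\mid z_u=z]$. We call the model *consistent* if every column of $J_u$ equals $-\nabla f_u(z_u)$ for some $f\in L^2(\mu)$ that does not depend on $u$. This is the case when $\varepsilon_\theta$ is the optimal denoiser of a regular family $\mu_\theta$, and the functions $f$ are then the components of its Fisher score.

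> **Theorem 2.** Let the model be consistent, and let $w$ be locally Lipschitz with $|w'|\le Lw$. Then
> $$H^{-1}\Big(\int(w^2-4w'^2)\,\mathbb E[J_u^\top J_u]\,du\Big)H^{-1}\preceq V\preceq\Lambda .$$
> In particular, $V\succeq(1-4L^2)_+\Lambda$. For every $L>0$, the constant $(1-4L^2)_+$ is the best possible over all such weights, data distributions and models.

So a slope bound guarantees that $\Lambda$ is accurate to a constant factor exactly when $L<1/2$. The unweighted loss on the cosine schedule has $w\propto\operatorname{sech}(u/2)$, which lies at this threshold. For it, $w^2-4w'^2=w^2\operatorname{sech}^2(u/2)$.

## 5 Worked Examples

**A Gaussian mean.** Let $\mu=\mathcal N(0,1)$, and let two experts each fit the mean under the likelihood weighting. Put $\pi_i=\int_{I_i}e^u(1+e^u)^{-2}du$. Expert $i$ has curvature $\pi_i$ and negative gradient $\pi_ix$, so both experts return the sample mean. Their ordinary correlation is $1$ at every distance, which is why decay must be measured against curvature. The normalized cross term is $R_{12}=\sqrt{\pi_1\pi_2}$. As the bands grow to $(-\infty,-D/2)$ and $(D/2,\infty)$, it tends to the extremal value (2).

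**A constraint on three bands.** Take three bands whose two gaps both satisfy $e^{D/2}=3$, and let
$$R=\frac16\begin{pmatrix}3&1&0\\1&3&1\\0&1&3\end{pmatrix}.$$
Then $0\preceq R\preceq\mathbf I$, and every $2\times2$ principal submatrix is attainable by Corollary 1. However, $[e^{D_{ij}/2}R_{ij}]$ has the eigenvalue $(1+\sqrt2)/2>1$. By Corollary 2, no data distribution produces $R$.

## 6 Conclusion and Limitations

Shared training data couple the errors of a diffusion model across noise levels, even when the Laplace posterior treats them as independent. Theorem 1 describes every such coupling. Relative to curvature, the cross terms decay exponentially in log-SNR at the optimal rate $1/2$, and together they never push the variance above the curvature estimate.

**Limitations.** We assume a well-specified model, and $V$ describes large $n$ at fixed model size. The results therefore do not cover memorization. Noise levels must also be spread over bands. Indeed, a uniform bound for two single levels, each normalized by its own curvature, would give $|R_{12}|\le C\sqrt{|I_1||I_2|}$ and contradict (2) for thin bands. Finally, our extremal mixtures have growing dimension, and the attainable set in a fixed dimension remains open. We report no numerical experiments.

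## A Auxiliary Results

**Imported Theorem 1** (see Nourdin and Peccati, 2012). The orthonormal Hermite polynomials $\mathrm{He}_\alpha$ form a basis of $L^2(\mathcal N(0,\mathbf I))$. If $\varepsilon,\varepsilon'$ are jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$, then $\mathbb E[\mathrm{He}_\alpha(\varepsilon)\mathrm{He}_\beta(\varepsilon')]=\rho^{|\alpha|}1_{\alpha=\beta}$. Also, $\operatorname{Var}F(\varepsilon)\le\mathbb E\|\nabla F(\varepsilon)\|^2$ for smooth square-integrable $F$.

**Imported Theorem 2** (von Bahr and Esseen, 1965). For independent centered variables $Y_i$ and $1\le\nu\le2$, we have $\mathbb E|\sum_i Y_i|^\nu\le2\sum_i\mathbb E|Y_i|^\nu$.

We couple the noise levels by setting $\varepsilon_u=e^{u/2}W(e^{-u})$ and $z_u=e^{u/2}x+\varepsilon_u$, where $W$ is a Brownian motion independent of $x$. This changes none of the quantities in the main text. The process $\varepsilon_u$ has covariance $e^{-|u-u'|/2}\mathbf I$.

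The differences $e^{-u'/2}z_{u'}-e^{-u/2}z_u$, $u'\le u$, are independent of $(x,z_u)$. Hence $f_u(z_u)=\mathbb E[f(x)\mid z_{u'},u'\le u]$ is a martingale in $u$. We abbreviate it to $f_u$ and put $P_uf=\mathbb E[f_u\mid x]$, so that $\langle h,P_uf\rangle=\mathbb E[h_uf_u]$ in $L^2(\mu)$.

**Lemma 1.** For $f,h\in L^2(\mu)$ and $a<b$,
$$\nabla f_u=-\mathbb E[f(x)\,r_u\mid z_u],\qquad \langle h,(P_b-P_a)f\rangle=\int_a^b\mathbb E[\nabla h_u\cdot\nabla f_u]\,du .$$

*Proof.* Differentiating Bayes' formula in $z$ gives $\nabla f_u=-\mathbb E[f\varepsilon_u\mid z_u]+f_u\,\mathbb E[\varepsilon_u\mid z_u]$, which is the first identity.

For the second, it suffices by polarization to take $h=f$. Put $s=e^{-u}$, let $\rho_s$ be the density of $\mu*\mathcal N(0,s\mathbf I)$, and let $F_s(y)=f_u(y/\sqrt s)$. Both $\rho_s$ and $F_s\rho_s=(f\mu)*\mathcal N(0,s\mathbf I)$ solve the heat equation, so
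$$\partial_s(F_s^2\rho_s)=\tfrac12\operatorname{div}\nabla(F_s^2\rho_s)-\|\nabla F_s\|^2\rho_s .$$
Multiply by $\chi(y/\lambda)$, where $\chi$ is a smooth, compactly supported, radially nonincreasing cutoff equal to $1$ near zero. Integrate over $y$ and over $e^{-b}\le s\le e^{-a}$. Since $\int F_s^2\rho_s\le\|f\|^2$, the divergence term is $O(\lambda^{-2})$. The other terms converge monotonically as $\lambda\to\infty$. Changing variables from $s$ to $u$ gives the claim. ∎

For a vector field $\phi(z,u)$, put
$$\|\phi\|^2=\int\mathbb E\|\phi(z_u,u)\|^2du,\qquad \mathcal T\phi=\int\mathbb E[\phi(z_u,u)\cdot r_u\mid x]\,du .$$
All fields used below satisfy $\|\phi\|<\infty$ and $\int(\mathbb E\|\phi(z_u,u)\|^2)^{1/2}du<\infty$. Since $\mathbb E\|r_u\|^2\le d$, the variable $\mathcal T\phi$ is integrable, and it has mean zero.

**Lemma 2.** We have $\|\mathcal T\phi\|_{L^2(\mu)}\le\|\phi\|$. For all $f\in L^2(\mu)$ and $a<b$,
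$$\langle f,\mathcal T\phi\rangle=-\int\mathbb E[\phi\cdot\nabla f_u]\,du,\qquad \mathcal T(-1_{(a,b)}\nabla f_u)=(P_b-P_a)f .$$

*Proof.* For bounded $f$, Fubini's theorem and Lemma 1 give the first identity. Lemma 1 also gives $\int\mathbb E\|\nabla f_u\|^2du\le\|f\|^2$, so $|\langle f,\mathcal T\phi\rangle|\le\|f\|\,\|\phi\|$. The norm bound follows by duality, and the first identity extends to $L^2(\mu)$ by density. Comparing it with Lemma 1 gives the second. ∎

Taking $\phi=wJ_uH^{-1}c$ in the norm bound yields $c^\top Vc\le c^\top\Lambda c$. Thus $V\preceq\Lambda$ always holds.

**Lemma 3.** For any finite list of functions $f^a\in L^2(\mu)$ and levels $u_a$, the matrix
$$A_{ab}=e^{|u_a-u_b|/2}\;\mathbb E\operatorname{Cov}\big(f^a_{u_a},f^b_{u_b}\mid x\big)$$
is positive semidefinite, and $A_{aa}\le\mathbb E\|\nabla f^a_{u_a}\|^2$.

*Proof.* Given $x$, expand $f^a_{u_a}=\sum_\alpha c^a_\alpha(x)\mathrm{He}_\alpha(\varepsilon_{u_a})$. With $K_{ab}=e^{-|u_a-u_b|/2}$, Imported Theorem 1 gives
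$$A_{ab}=\sum_{|\alpha|\ge1}K_{ab}^{|\alpha|-1}\,\mathbb E[c_\alpha^ac_\alpha^b].$$
Since $K\succeq0$, every summand is positive semidefinite by the Schur product theorem. The diagonal bound is the variance inequality of Imported Theorem 1, applied given $x$. ∎

**An ideal Gaussian model.** Let $\xi$ be a finite-dimensional standard Gaussian vector, and let $X$ be a vector depending linearly on $\xi$. Let $U$ be an independent OU process of the same dimension as $X$, with covariance $e^{-|u-u'|/2}\mathbf I$. Given real thresholds $\tau_j$, put
$$y_u=e^{u/2}X+U_u,\qquad \mathcal F_u=\sigma\big(y_{u'}:u'\le u;\ \ \xi_j:\tau_j<u\big).$$
The observer sees $X$ in noise, and learns $\xi_j$ exactly at level $\tau_j$. Define $\tilde P_uf=\mathbb E[\,\mathbb E[f\mid\mathcal F_u]\mid\xi\,]$. This is a self-adjoint operator on the linear functions of $\xi$. The next lemma shows that ordinary noisy data can imitate this observer.

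**Lemma 4.** There are finite Gaussian mixtures $\mu_N$ such that $\xi$ is a function of $x\sim\mu_N$, the last coordinate of $x$ is zero, and
$$\|P_uf-\tilde P_uf\|_{L^2(\mu_N)}\to0\qquad(N\to\infty)$$
for every linear function $f$ of $\xi$ and every $u\notin\{\tau_j\}$.

*Proof.* For each $j$, form a block of $N$ slots, each a vector in $\mathbb R^2$. One slot, chosen uniformly and independently of everything else, contains
$$\Big(\sqrt{2e^{-\tau_j}\log N},\ \ (\log N)^{1/4}\xi_j\Big).$$
The other slots are zero. Let $x$ consist of $X$, all these blocks, and a final zero. We identify $y_u$ with the first part of $z_u$.

Fix $u$ and put $\tilde f=\mathbb E[f\mid\mathcal F_u]$. This is a linear function of $y_u$ and $\{\xi_j:\tau_j<u\}$ that does not depend on $N$.

*Blocks with $\tau_j<u$ can be read.* In $z_u$, the first entry of the occupied slot has mean $e^{(u-\tau_j)/2}\sqrt{2\log N}$ and unit variance. With probability tending to one, the first entries of the other slots are at most $\sqrt{2\log N}$. The largest first entry then identifies the occupied slot, whose second entry gives $\xi_j$ with error of order $(\log N)^{-1/4}$.

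Hence functions of $z_u$ approximate $\tilde f$ in probability. Clip them at a fixed level, let $N\to\infty$, and then let the level grow. This gives
$$\|\tilde f-\mathbb E[\tilde f\mid z_u]\|_2\to0.\tag{3}$$

*Blocks with $\tau_j>u$ look like noise.* Given $\xi$, the likelihood ratio of such a noisy block against pure noise is
$$Z=\frac1N\sum_{i=1}^Ne^{\lambda\zeta_i-\lambda^2/2},\qquad \lambda^2=2e^{u-\tau_j}\log N+e^u\xi_j^2\sqrt{\log N}.$$
Under pure noise, the $\zeta_i$ are independent standard normals. Choose $\nu\in(1,2]$ with $\nu e^{u-\tau_j}<1$. For each fixed $\xi$, Imported Theorem 2 gives
$$\mathbb E|Z-1|^\nu\le8N^{1-\nu}e^{\nu(\nu-1)\lambda^2/2}\to0 .$$
The parts of $z_u$ are independent given $\xi$. By dominated convergence, replacing all blocks with $\tau_j>u$ by fresh noise changes the law of $(\xi,z_u)$ by some $\delta_N\to0$ in total variation.

After this replacement, the centered Gaussian variable $f-\tilde f$ has the same law as before and is independent of $z_u$. For the original law, Cauchy–Schwarz therefore gives
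$$|\mathbb E[h(z_u)(f-\tilde f)]|\le2\|f\|_2\sqrt{\delta_N}\qquad\text{whenever }|h|\le1 .$$
Thus $\mathbb E[f-\tilde f\mid z_u]\to0$ in $L^1$. It is bounded in $L^4$, so it also tends to zero in $L^2$.

Together with (3), this shows that $\|f_u-\tilde f\|_2\to0$. Conditioning on $x$ finishes the proof, since $\mathbb E[\tilde f\mid x]=\tilde P_uf$. ∎

## B Proof of Theorem 1

**Necessity.** Let $R$ come from a model, and put $\phi_i=1_{I_i}wJ_uH^{-1}c_i$. Then $\|\phi_i\|=1$ and $R_{ij}=\langle\mathcal T\phi_i,\mathcal T\phi_j\rangle$, so $R\succeq0$. Since $\mathcal O$ is closed, it suffices to prove
$$\operatorname{diag}(\|\phi_i\|^2)-\big[\langle\mathcal T\phi_i,\mathcal T\phi_j\rangle\big]_{i,j}\in\mathcal O\tag{4}$$
for all square-integrable fields $\phi_i$ supported on $I_i$.

First suppose that $\phi_i=-1_{I_i}\nabla f^i_u$ with $f^i\in L^2(\mu)$. The martingale increments $M_i=f^i_{u_i^+}-f^i_{u_i^-}$ are centered and orthogonal. By Lemmas 1 and 2,
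$$\mathbb EM_i^2=\|\phi_i\|^2,\qquad \mathbb E[M_i\mid x]=\mathcal T\phi_i .$$
By the law of total covariance, the matrix in (4) equals $\mathbb E\operatorname{Cov}(M\mid x)$. Apply Lemma 3 to the $2k$ pairs $(-f^i,u_i^-)$ and $(f^i,u_i^+)$, and write the resulting matrix $A$ as the Gram matrix of vectors $q_i^\pm\in\mathbb R^{2k}$. Then $\mathbb E\operatorname{Cov}(M\mid x)$ has the form (1).

By continuity, (4) holds whenever each $\phi_i$ lies in the closure $\mathcal S_i$ of $\{1_{I_i}\nabla f_u:f\in L^2(\mu)\}$. A field that is supported on $I_i$ and orthogonal to $\mathcal S_i$ is sent to zero by $\mathcal T$, by Lemma 2. Adding such fields adds a nonnegative diagonal matrix to (4), and the sum remains in $\mathcal O$.

**Sufficiency.** Let $R\succeq0$, and let $\mathbf I-R$ have the form (1). Since $\mathcal A$ is closed, we may replace $R$ by $(1-\delta)R+\delta\mathbf I$ and assume $R\succ0$.

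*Step 1: choosing the ideal model.* Write $R=\Gamma\Gamma^\top$ with $\Gamma$ upper triangular and invertible. Put $\gamma=\Gamma\xi$ with $\xi\sim\mathcal N(0,\mathbf I_k)$. For each $i$, the variables $\gamma_i,\dots,\gamma_k$ span the same space as $\xi_i,\dots,\xi_k$. Define
$$M_i=\gamma_i+\sum_\sigma\langle q_i^\sigma,U_{u_i^\sigma}\rangle .$$
Their covariance matrix is $R+(\mathbf I-R)=\mathbf I$.

Let $\tau_i$ be the midpoint of $I_i$. Since $R\succ0$, there is a vector $X\in\mathbb R^{2k}$, linear in $\xi$, such that
$$\mathbb E[X\gamma_j]=-\sum_\sigma e^{-u_j^\sigma/2}q_j^\sigma\qquad(j=1,\dots,k).$$
For every $u\le u_j^-$, this choice gives
$$\mathbb E[y_uM_j]=e^{u/2}\,\mathbb E[X\gamma_j]+\sum_\sigma e^{(u-u_j^\sigma)/2}q_j^\sigma=0.\tag{5}$$

*Step 2: $M_i$ is revealed during band $i$.* The variable $M_i$ is uncorrelated with $\xi_1,\dots,\xi_{i-1}$. By (5) and joint Gaussianity, it is independent of $\mathcal F_{u_i^-}$.

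Next, $M_i-\sum_\sigma\langle q_i^\sigma,y_{u_i^\sigma}\rangle$ is a linear function of $\xi$. By (5), it is uncorrelated with $M_j$ for $j>i$, and hence with $\gamma_j$ for $j>i$. It is therefore a combination of $\xi_1,\dots,\xi_i$. So $M_i$ is $\mathcal F_{u_i^+}$-measurable.

Put $Q_i=\tilde P_{u_i^+}-\tilde P_{u_i^-}$. For every linear function $f$ of $\xi$,
$$\langle f,\gamma_i\rangle=\mathbb E[fM_i]=\mathbb E\Big[\big(\mathbb E[f\mid\mathcal F_{u_i^+}]-\mathbb E[f\mid\mathcal F_{u_i^-}]\big)M_i\Big].$$
By Cauchy–Schwarz, $\langle f,\gamma_i\rangle^2\le\langle f,Q_if\rangle$. Thus $\gamma_i$ is orthogonal to $\ker Q_i$, and $\gamma_i=Q_if^i$ for some linear function $f^i$. Taking $f=f^i$ shows that $h_i=\langle f^i,Q_if^i\rangle$ satisfies $h_i^2\le h_i$, so $h_i\le1$.

*Step 3: passing to data.* Take $\mu_N$ from Lemma 4, and set $\phi_i=-1_{I_i}\nabla f^i_u$. By Lemmas 1, 2 and 4,
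$$\|\mathcal T\phi_i-\gamma_i\|\to0,\qquad\|\phi_i\|^2\to h_i .$$
The last coordinate of $x$ is zero, so the last coordinates of $r_u$ and $\nabla f_u^i$ vanish. Reset the last coordinate of $\phi_i$ to $\sqrt{(1-h_i)/|I_i|}$ on $I_i$. This leaves $\mathcal T\phi_i$ unchanged and makes $\|\phi_i\|\to1$.

Now use the network $\varepsilon_\theta=\varepsilon_\star+\sum_i\theta_i\phi_i$, with $w$ the indicator of the union of the bands. It satisfies Assumption 1 for large $N$. With $c_i$ a positive multiple of the $i$th coordinate vector, its normalized covariance is
$$\frac{\langle\mathcal T\phi_i,\mathcal T\phi_j\rangle}{\|\phi_i\|\,\|\phi_j\|}\longrightarrow\mathbb E[\gamma_i\gamma_j]=R_{ij}.\qquad∎$$

## C Proofs of the Corollaries

**Corollary 1.** In (1), put $a=q_1^++e^{-|I_1|/2}q_1^-$ and $b=q_2^-+e^{-|I_2|/2}q_2^+$. Then
$$S_{12}=e^{-D/2}\langle a,b\rangle,\qquad S_{11}\ge\|a\|^2,\qquad S_{22}\ge\|b\|^2,$$
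with equality when $q_1^-=q_2^+=0$. So $\mathcal O$ consists exactly of the symmetric matrices with nonnegative diagonal and $|S_{12}|\le e^{-D/2}\sqrt{S_{11}S_{22}}$. Theorem 1 now gives the stated region. On that region,
$$(1+e^{D/2})|R_{12}|\le\sqrt{R_{11}R_{22}}+\sqrt{(1-R_{11})(1-R_{22})}\le1 .$$
Equality holds when all four entries equal $1/(1+e^{D/2})$. ∎

**Corollary 2.** Multiplying entry $(i,j)$ of (1) by $e^{D_{ij}/2}$ gives formula (1) for the bands slid together until they touch. The resulting matrix is therefore positive semidefinite. For $S=\mathbf I-R$, this is the first claim. For the converse, take $q_i^+=0$, and let the vectors $q_i^-$ have Gram matrix $\mathbf I-[e^{|u_i^--u_j^-|/2}R_{ij}]$. Then (1) equals $\mathbf I-R$. ∎

**Corollary 3.** We proved $V\preceq\Lambda$ after Lemma 2. Fix $c\in\mathbb R^p$ and put $s_i=(c^\top\Lambda_ic)^{1/2}$. If $s_i=0$, then $c^\top\Delta_i=0$ by Lemma 2. Bands $i$ and $i+j$ are at distance at least $(j-1)\ell$, so (2) gives
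$$|c^\top(V-V^{(m)})c|\le2\sum_{j>m}e^{-(j-1)\ell/2}\sum_is_is_{i+j}\le\frac{2e^{-m\ell/2}}{1-e^{-\ell/2}}\sum_is_i^2 .$$
The last sum equals $c^\top\Lambda c$.

For the lower bound, take $m+2$ touching bands of width $\ell$. Use the two-expert models that approach (2) on the first and last bands, whose distance is $m\ell$. With $c=(1,1)$, we get $c^\top\Lambda c\to2$ and $c^\top(V-V^{(m)})c\to2/(1+e^{m\ell/2})$. ∎

## D Proof of Theorem 2

**The inequality.** The upper bound was proved after Lemma 2. For the lower bound, fix $c\in\mathbb R^p$, write $J_uH^{-1}c=-\nabla f_u$, and put
$$v(u)=\langle f,P_uf\rangle,\qquad G=\mathcal T(-w\nabla f_u).$$
By Lemma 1, $v'(u)=\mathbb E\|\nabla f_u\|^2$ almost everywhere. Hence $c^\top Vc=\|G\|^2$ and $c^\top\Lambda c=\int w^2v'$.

Both $w$ and $w'$ are integrable, so $w$ vanishes at $\pm\infty$. Lemmas 1 and 2 and integration by parts give
$$G=-\int w'\,P_uf\,du,\qquad\int w^2v'\,du=-\int(w^2)'\,\langle f,P_uf\rangle\,du.\tag{6}$$
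Let $M=-\int w'(u)f_u\,du$, so that $\mathbb E[M\mid x]=G$. By the martingale property and $\int w'=0$,
$$\mathbb EM^2=\iint w'(u)w'(u')\,v(\min\{u,u'\})\,du\,du'=\int w^2v'\,du .$$
Put $\beta=|w'|\sqrt{v'}$. Lemma 3 and Young's convolution inequality give
$$\int w^2v'\,du-\|G\|^2=\mathbb E\operatorname{Var}(M\mid x)\le\iint e^{-|u-u'|/2}\beta(u)\beta(u')\,du\,du'\le4\int w'^2v'\,du .$$
This is the lower bound.

**Sharpness.** It suffices to treat $0<L<1/2$, since the case $L\ge1/2$ follows by letting the slope increase to $1/2$. For $a>0$, take $w(u)=e^{L(a-|u-a|)}$. In $L^2(0,\infty)$, let
$$\varphi(s)=e^{-Ls},\qquad b(s)=\sqrt{\tfrac{1+2L}{1-2L}}\;e^{-s/2}.$$

Let $1/\delta$ be an integer. For $1\le j\le\delta^{-2}$, identify $\xi_j$ with the normalized indicator of the cell $((j-1)\delta,j\delta]$, and set $\tau_j=j\delta$. Linear functions of $\xi$ are then identified isometrically with step functions. Let the scalars $X$ and $f$ be the projections of $b$ and $\varphi$ onto these step functions.

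Take $\mu_N$ from Lemma 4. The optimal denoisers of the family proportional to $e^{\theta f}\mu_N$ form a consistent one-parameter model at $\theta_\star=0$, with $J_u=-\nabla f_u$. With $G$ and $v$ defined from this $f$, its ratio $V/\Lambda$ is $\|G\|^2/\int w^2v'$.

We let $N\to\infty$, then $\delta\to0$, and finally $a\to\infty$. The first two limits pass through (6) by dominated convergence. The first replaces $P_u$ by $\tilde P_u$. If $\Pi_u$ is the projection onto the span of the cells with $\tau_j\ge u$, Gaussian conditioning gives
$$f-\tilde P_uf=\Pi_u\varphi-\frac{e^u\langle\Pi_ub,\varphi\rangle}{1+e^u\|\Pi_ub\|^2}\,\Pi_ub .$$
As $\delta\to0$, the projection $\Pi_u$ converges strongly to multiplication by $1_{s>u}$. Let $\psi_u$ be the resulting limit of $f-\tilde P_uf$. It is continuous in $u$, and $\|\partial_u\psi_u\|=O(e^u)$ for $u<0$. For $u\ge0$, direct substitution gives
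$$\psi_u(s)=1_{s>u}\big(e^{-Ls}-e^{-Lu}e^{-(s-u)/2}\big).$$
The bracket vanishes at $s=u$. Thus $u\mapsto\psi_u$ is absolutely continuous in $L^2(0,\infty)$, and for $u>0$,
$$-\partial_u\psi_u(s)=(\tfrac12-L)\,e^{-Lu}e^{-(s-u)/2}\,1_{s>u},\qquad -\langle\varphi,\partial_u\psi_u\rangle=\frac{1-2L}{1+2L}\,e^{-2Lu}.$$

After the first two limits, the quantities in (6) become
$$-\int w\,\partial_u\psi_u\,du\qquad\text{and}\qquad-\int w^2\langle\varphi,\partial_u\psi_u\rangle\,du .$$
The ranges $u<0$ and $u>a$ contribute $O(1)$ to both, uniformly in $a$. On $(0,a)$ we have $w=e^{Lu}$. So the first quantity is $(1-2L)1_{(0,a)}$ plus a function of norm $O(1)$, and the second is $\frac{1-2L}{1+2L}a+O(1)$. The ratio $V/\Lambda$ therefore approaches
$$\frac{(1-2L)^2a+O(\sqrt a)}{\frac{1-2L}{1+2L}\,a+O(1)},$$
which tends to $1-4L^2$ as $a\to\infty$. ∎
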